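# Sampling Low-Temperature Euclidean Matchings via Pair Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random pair swaps are a standard way to sample a Gibbs distribution over the matchings of two point clouds, and they drive the conditional permutation test. In dimension two and higher, however, swaps have spurious local optima, and standard arguments bound the mixing time only by an exponential in the inverse temperature $\beta$. We prove a polynomial bound in every fixed dimension, provided that one cloud fills a convex set. With $n\ge\beta^C$ points, the sampler mixes in $\beta^C\log^3 n$ parallel rounds, from any initialization and for an arbitrary second cloud. We also show that the shape of the set matters: on an annulus, the sampler can need $e^{\Omega(\beta)}/n^2$ rounds.

## 1 Introduction

We study how to draw a random matching between two clouds of $n$ points in $\mathbb R^d$, with probability decaying exponentially in the squared transport cost. This distribution supplies the null copies of the conditional permutation test for conditional independence (Berrett et al., 2020). It also defines the discrete Schrödinger bridge (Harchaoui et al., 2024) and extends the Mallows ranking model with Spearman distance.

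The simplest sampler picks pairs of points and randomly exchanges their partners. It needs linear memory and no normalizing constant, but its speed depends on the inverse temperature $\beta$. The difficult regime is large $\beta$, which corresponds to strong confounding in testing and weak regularization in optimal transport. On the line, improving swaps sort any matching into an optimal one. In the plane they can get stuck, which suggests a mixing time exponential in $\beta$.

In this paper, we show that no such slowdown occurs when one cloud fills a convex set. The proof works at two scales. At the large scale, we show that a coupling which is nearly invariant under swaps is close to the entropic transport plan. This reduces the problem to matchings of a much smaller size. At the small scale, we replace each costly long edge of a canonical path by a string of short moves, whose costs nearly cancel. Both steps contract loops inside the convex set. When the set has a hole, a winding number can block the sampler for an exponential time.

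**Related Work:** Berrett et al. (2020) introduce the parallel sampler studied here, identify its stationary law, and examine its speed empirically. Random transpositions are well understood for the uniform law (Diaconis and Shahshahani, 1981; Lee and Yau, 1998). Dyer et al. (2017) prove polynomial mixing on monotone bipartite graphs, using their one-dimensional order. Zhong (2021) analyzes a hit-and-run sampler for $d=1$ with $\beta$ below a constant, and notes that useful upper bounds for the transposition Metropolis chain are open even on the line. Greedy swaps serve as heuristics for optimal transport (Puccetti, 2017; Sadr and Gorji, 2024). Jerrum et al. (2004) sample arbitrary weighted matchings in time polynomial in $n$, using a different chain with learned weights. For pair swaps, the canonical paths of Jerrum and Sinclair (1989) give $e^{O(\beta)}\mathrm{poly}(n)$.

We borrow several techniques. Lemma 3.2 combines two permanent inequalities as in Barvinok et al. (2010). Lemma 3.5 is an analogue of Cercignani's inequality in kinetic theory (Villani, 2003). Lemma 3.7 combines the martingale method (Lee and Yau, 1998) with the telescoping behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Lemma 3.8 uses the Jerrum–Sinclair encoding, and the passage from a defective log-Sobolev inequality and a weak Poincaré inequality to a spectral gap (Aida, 1998; Röckner and Wang, 2001). Winding numbers are a familiar obstacle in simulations of Bose gases (Pollock and Ceperley, 1987).

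**Main Contribution:** (i) We prove a mixing bound for pair swaps that is polynomial in $\beta$ and polylogarithmic in $n$. We know of no earlier bound polynomial in $\beta$ for $d\ge2$. (ii) We prove an exponential lower bound on an annulus. (iii) We deduce guarantees for the multivariate conditional permutation test and for swap-based optimal transport.

## 2 Basic Idea

Let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ lie in the closed unit ball of $\mathbb R^d$, and let $\beta\ge2$. We call the indices of the first cloud *rows* and those of the second *columns*. Under a permutation $\sigma$, row $i$ *holds* column $\sigma(i)$. The target is
$$\pi(\sigma)\propto\exp\Bigl(-\frac\beta2\sum_i|x_i-y_{\sigma(i)}|^2\Bigr)\propto\exp\Bigl(\beta\sum_i\langle x_i,y_{\sigma(i)}\rangle\Bigr).\tag{2.1}$$

For a pair of rows $b$, let $\sigma^b$ be the result of exchanging their columns. The *pair update* $\Pi_b$ moves from $\sigma$ to $\sigma^b$ with probability $\pi(\sigma^b)/(\pi(\sigma)+\pi(\sigma^b))$, and otherwise stays at $\sigma$. A *round* draws $\lfloor n/2\rfloor$ disjoint pairs uniformly at random and updates each of them. This is Algorithm 1 of Berrett et al. (2020). We denote its kernel by $\mathcal K$, and its worst-case total variation mixing time by $t_{\rm mix}(\varepsilon)$.

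To see the difficulty, place three rows on the unit circle at angles $0^\circ,120^\circ,240^\circ$, and three columns at $60^\circ,180^\circ,300^\circ$. Two even permutations have score $\sum_i\langle x_i,y_{\sigma(i)}\rangle=3/2$, while every odd permutation has score $0$. Passing between the two optima takes time of order $e^{3\beta/2}$.

The following picture motivates our proof that dense clouds behave better. Rows within distance $1/\beta$ swap with constant probability. When these swaps are in balance, the laws of the columns held by nearby rows are exponential tilts of each other. The mean matched point is then locally the gradient of a convex function. On a convex set, the local functions join into one convex potential, which identifies the equilibrium. Around a hole they need not join, and a circulation can persist.

## 3 Theoretical Analysis

This section states the results. Background is collected in §A, applications in §B, and proofs in §D. Fix $\kappa\in(0,1]$. We say that the rows are *$\kappa$-dense* in a subset $\Omega$ of the unit ball if every $x_i$ lies in $\Omega$ and
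$$\#\{i:|x_i-z|\le r\}\ge\kappa r^dn\quad\text{for all }z\in\Omega\text{ and }r\in(0,1]\text{ with }\kappa r^d\ge n^{-1/2}.$$

**Assumption 3.1 (Density and Convexity).** The rows are $\kappa$-dense in a convex set $\Omega$.

Independent samples from a density bounded below on a convex body satisfy this with high probability (Lemma A.1). The columns are arbitrary points of the unit ball. Assumption 3.1 is in force except in §3.3.

Positive constants $c,C$ depend only on $d$ and $\kappa$, and may change between occurrences. **"For large $n$" means "whenever $n\ge\beta^C$".** Since $\beta\ge2$, any constant or fixed power of $\beta$ is below any fixed positive power of $n$ for large $n$. We write $a=e^{\pm\lambda}a'$ if $|\log(a/a')|\le\lambda$. For a law $\nu$ on permutations, $\nu_i$ and $\nu_{ij}$ are the laws of $\sigma(i)$ and $(\sigma(i),\sigma(j))$.

### 3.1 Concentration and Approximate Independence

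By Sinkhorn's theorem, there are numbers $\chi_k$ such that the distributions
$$P_x(k)=\frac{\exp(\beta\langle x,y_k\rangle+\chi_k)}{\sum_l\exp(\beta\langle x,y_l\rangle+\chi_l)}$$
give a doubly stochastic matrix $P_{ik}=P_{x_i}(k)$. We write $P_i$ for its $i$-th row. The function $x\mapsto\log P_x(k)$ is concave and $2\beta$-Lipschitz, and its Hessian has norm at most $\beta^2$. Since columns sum to one, and the ball of radius $1/\beta$ around $x_i$ contains at least $\kappa\beta^{-d}n$ rows, for large $n$ we have
$$\frac{e^{-4\beta}}n\le P_{ik}\le\frac{e^2\beta^d}{\kappa n},\qquad \mathrm{KL}(P_x\|P_{x'})\le\frac{\beta^2}2|x-x'|^2.\tag{3.1}$$

**Lemma 3.2.** For large $n$, any set $J$ of rows, any functions $h_i:[n]\to[-1,1]$, and any $t\in(0,1]$,
$$\pi\Bigl(\Bigl|\sum_{i\in J}\bigl(h_i(\sigma(i))-\mathbb E_{P_i}h_i\bigr)\Bigr|\ge t|J|\Bigr)\le2\exp\bigl(\beta^C\log n-t^2|J|/2\bigr).$$

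**Lemma 3.3.** For large $n$, with $\lambda=n^{-c}$, we have
$$p_{ik}:=\pi_i(k)=e^{\pm\lambda}P_{ik},\qquad\pi_{ij}(k,l)=e^{\pm\lambda}P_{ik}P_{jl}\quad(i\ne j,\ k\ne l).$$

The proofs, in §D.1 and §D.2, use only density and the fact that any two points of $\Omega$ are joined within $\Omega$ by a path of length at most $4$.

### 3.2 Convergence in Relative Entropy

Our main result is the following.

**Theorem 3.4.** Under Assumption 3.1, there is $C=C(d,\kappa)$ such that for $n\ge\beta^C$ and every law $\nu$,
$$\mathrm{KL}(\nu\mathcal K\|\pi)\le\Bigl(1-\frac1{\beta^C\log^2n}\Bigr)\mathrm{KL}(\nu\|\pi).$$
Moreover, $t_{\rm mix}(\varepsilon)\le\beta^C\log^2n\cdot\log(n/\varepsilon)$ for all $\varepsilon\in(0,1)$.

The theorem allows $\beta$ to grow as a power of $n$. Its proof, in §D.7, rests on four lemmas. The first says that a coupling nearly balanced under swaps is close to $p$.

**Lemma 3.5.** Let $v_{ik}\ge0$ be such that $(p_{ik}v_{ik}^2)$ is doubly stochastic. Define
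$$D_{ij}=\sum_{k,l}\min(P_{ik}P_{jl},P_{il}P_{jk})\,(v_{ik}v_{jl}-v_{il}v_{jk})^2,\qquad D=\frac1{n^2}\sum_{i,j}D_{ij}.$$
For large $n$, we have $n^{-1}\sum_{i,k}p_{ik}(v_{ik}-1)^2\le\beta^CD$.

The quantity $D$ treats two rows as independent, which they need not be under $\nu$. To measure the error, we use uniform averages over rows and pairs to define
$$h_1=\operatorname{avg}_i\mathrm{KL}(\nu_i\|\pi_i),\qquad h_2=\operatorname{avg}_{i\ne j}\mathrm{KL}(\nu_{ij}\|\pi_{ij})-h_1,$$
$$\mathcal I(\nu)=\operatorname{avg}_b\bigl[\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu\Pi_b\|\pi)\bigr].$$

**Lemma 3.6.** For large $n$ and every $\nu$, we have $h_1/(\beta^C\log n)\le\mathcal I(\nu)+h_2-h_1$.

The error $h_2-h_1$ telescopes as rows are revealed. Let $b_1,b_2,\dots$ be the pairs of one round, in random order, and put
$$U_t=b_1\cup\dots\cup b_t,\qquad\nu^t=\nu\Pi_{b_1}\cdots\Pi_{b_t},\qquad I_t=\mathbb E\bigl[\mathrm{KL}(\nu^t\|\pi)-\mathrm{KL}(\nu^{t+1}\|\pi)\bigr].$$
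Conditioning $\pi$ on $\sigma_{U_t}$ gives a model of the form (2.1) on the remaining rows and columns. Let $\mathcal G_t$ be the event that the remaining rows are $\kappa'$-dense in $\Omega$, where $\kappa'=\kappa/(2\cdot4^d)$. We write $\mathrm{KL}(\nu\|\pi\mid\sigma_U)$ for the relative entropy of the conditional laws, averaged over $\sigma_U$ under $\nu$.

**Lemma 3.7.** Let $n$ be large, and let $T\ge0$ be an integer with $m=n-2T\ge(\beta+\log\log n)^C$. Then
$$\mathrm{KL}(\nu\|\pi)\le\beta^C\log n\Bigl(\sum_{t<T}I_t+\mathcal R\Bigr),\qquad\mathcal R=\mathbb E\bigl[\mathbf 1_{\mathcal G_T}\mathrm{KL}(\nu^T\|\pi\mid\sigma_{U_T})\bigr].$$

Only $m$ rows remain in $\mathcal R$, so a crude polynomial bound suffices for them.

**Lemma 3.8.** For large $n$ and every $\nu$, we have $\mathrm{KL}(\nu\|\pi)\le n^{14}\,\mathcal I(\nu)$.

These four lemmas are proved in §D.3–§D.6.

### 3.3 A Topological Obstruction

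Density and connectedness alone do not give Theorem 3.4.

**Theorem 3.9.** Let the rows be $\kappa$-dense in $\{x\in\mathbb R^2:1/2\le|x|\le1\}$, and let $y_i=x_i$ for all $i$. For large $n$,
$$t_{\rm mix}(1/4)\ge\frac{e^{\beta/18}}{200\,n^2}.$$

The proof is in §D.8. When $n$ is a sufficiently large fixed power of $\beta$, the mixing time is therefore polynomial in $\beta$ on a disk and exponential on an annulus.

## Appendix A: Background

**Permanents.** Every positive square matrix has a unique doubly stochastic rescaling by row and column factors (Sinkhorn, 1964). A doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n\ge e^{-n}$ (Egorychev, 1981; Falikman, 1981). A zero-one matrix with $s$ ones in each row has permanent at most $(s!)^{n/s}$ (Bregman, 1973).

For a partial matching $F$, let $w(F)=\prod_{(i,k)\in F}P_{ik}$. Let $\mathcal Z_F$ be the permanent of $P$ with the rows and columns of $F$ removed, and let $\mathcal Z=\mathcal Z_\emptyset$. Then $\pi(F\subset\sigma)=w(F)\mathcal Z_F/\mathcal Z$.

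**Entropy.** Write $\mathrm{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. For $a,a'\ge0$,
$$a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2.\tag{A.1}$$
For $f\ge0$ on a finite probability space whose smallest atom is $\mu_*$,
$$\mathrm{Var}(f)\le\mathrm{Ent}(f^2)\le\bigl(2+\log(1/\mu_*)\bigr)\mathrm{Var}(f).\tag{A.2}$$
The lower bound follows from (A.1). For the upper bound, see the appendix of Diaconis and Saloff-Coste (1996). In the model (2.1),
$$\log(1/\pi_*)\le n(2\beta+\log n).\tag{A.3}$$

**Pair updates.** Each $\Pi_b$ is a conditional expectation in $L^2(\pi)$, so
$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu\Pi_b\|\pi)=\mathrm{KL}(\nu\|\nu\Pi_b).\tag{A.4}$$
The swap odds depend only on $\sigma_b$. Hence (A.4) also holds for the marginals on any set of rows containing $b$. By data processing, the entropy drop of such a marginal is at most the full drop. Updates of disjoint pairs commute, so data processing also gives $I_t\le I_0=\mathcal I(\nu)$.

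The Dirichlet form of one random pair update is
$$\mathscr E(f)=\operatorname{avg}_b\|f-\Pi_bf\|_{L^2(\pi)}^2=\binom n2^{-1}\sum_{\{\xi,\xi'\}}\frac{\pi(\xi)\pi(\xi')}{\pi(\xi)+\pi(\xi')}\bigl(f(\xi)-f(\xi')\bigr)^2,\tag{A.5}$$
where $\xi,\xi'$ differ by a swap. The odds lie in $[e^{-4\beta},e^{4\beta}]$. Applying (A.2) on two-point spaces gives, for $g=\nu/\pi$,
$$\mathscr E(\sqrt g)\le\mathcal I(\nu)\le6\beta\,\mathscr E(\sqrt g).\tag{A.6}$$

**Lemma A.1.** A uniformly random set of $m$ rows from a $\kappa$-dense family is $\kappa'$-dense, except with probability $\theta_m=3^d\sqrt m\,e^{-\sqrt m/4}$. The same holds for $m$ independent samples from a law on $\Omega$ that gives mass at least $\kappa r^d$ to every ball of radius $r\le1$ centered in $\Omega$.

*Proof.* For each dyadic $s\le1/2$ with $\kappa s^d\ge2m^{-1/2}$, take an $s$-net of $\Omega$ with at most $(3/s)^d$ points. The radius-$s$ balls around these points number at most $3^d\sqrt m$ in total. Chernoff's bound, which also holds without replacement, shows that each contains at least $\kappa s^dm/2$ sampled points, except with probability $e^{-\sqrt m/4}$. Every ball centered in $\Omega$ whose radius $r\le1$ satisfies $\kappa'r^d\ge m^{-1/2}$ contains one of them with $s\ge r/4$. ∎

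If $\Omega$ is a convex body, the ball of radius $r$ around $z\in\Omega$ contains $z+\frac r2(\Omega-z)\subset\Omega$. Thus any density bounded below on $\Omega$ meets the condition of the lemma.

## Appendix B: Applications

**Conditional permutation test.** Given data $(X_i,Y_i,Z_i)_{i\le n}$ and a model $q$ for $X$ given $Z$, the ideal test compares a statistic with its values on $M$ independent permuted copies of $X$. Each permutation is drawn with probability proportional to $\prod_iq(X_{\sigma(i)}\mid Z_i)$. The implemented test runs $t$ rounds from the data to a common state, and then $t$ independent rounds from that state for each copy (Berrett et al., 2020, Algorithm 2).

Suppose that $q(\xi\mid z)\propto q_0(\xi)\exp\langle\eta(z),S(\xi)\rangle$ is a $d$-parameter exponential family. Choose $a,a'>0$ with $aa'\ge2$ so that $x_i=\eta(Z_i)/a$ and $y_k=S(X_k)/a'$ lie in the unit ball. The permutation law is then (2.1) with $\beta=aa'$.

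**Corollary B.1.** Suppose that these rows satisfy Assumption 3.1, that $n\ge\beta^C$, and that $t\ge\beta^C\log^2n\cdot\log(nM/\varepsilon)$. Given the data, the rejection probabilities of the implemented and ideal tests differ by at most $\varepsilon$, for every statistic and level.

*Proof.* Given the common state, the copies are independent. By Theorem 3.4, each is within $\varepsilon/M$ of $\pi$ in total variation. ∎

The corollary assumes neither the null hypothesis nor the correctness of $q$. As an example, let $X\mid Z\sim N(\mu(Z),s^2I_d)$, where $\mu(Z)$ is supported on a convex body in the unit ball and has a density bounded below there. With high probability we may take $\beta=Cs^{-2}\sqrt{\log n}$. Thus $(s^{-1}\log n)^C\log(2M/\varepsilon)$ rounds suffice throughout the range $n^{-c}\le s\le1$.

**Optimal transport.** Let $\mathrm{cost}(\sigma)=\frac1{2n}\sum_i|x_i-y_{\sigma(i)}|^2$.

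**Corollary B.2.** Under Assumption 3.1, let $n\ge C$, $n^{-c}\le\varepsilon\le1$, and $\beta=2\varepsilon^{-1}\log n$. From any initialization, after $(\varepsilon^{-1}\log n)^C$ rounds the cost is within $\varepsilon$ of its minimum with probability at least $1-1/n$.

*Proof.* Under $\pi$, the failure probability is at most $n!\,e^{-\beta n\varepsilon}\le n^{-n}$. Apply Theorem 3.4 with accuracy $1/(2n)$. ∎

## Appendix C: Discussion and Conclusion

Pair swaps mix in time polynomial in $\beta$ on convex sets of any fixed dimension, despite their spurious local optima. Three questions remain.

**Range of temperatures:** We require $\beta\le n^{1/C}$. The triangle in §2 shows that some lower bound on $n$ is needed. We do not determine the sharp relation between $n$ and $\beta$.

**Exponents:** The exponent $C$ grows with $d$ and is not optimized. Our bounds describe scaling and are too conservative for choosing a practical number of rounds.

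**Shape of the set:** We use convexity to contract loops and to join rows by segments along which $\log P_x(k)$ is concave. Theorem 3.9 shows that holes are a real obstruction. We leave simply connected nonconvex sets open.

## Appendix D: Detailed Proofs

Throughout this section, $n$ is large.

### D.1 Proof of Lemma 3.2

Set $h_i=0$ for $i\notin J$, and let $P'_{ik}=P_{ik}e^{th_i(k)}/\mathbb E_{P_i}e^{th_i}$. By (3.1), $P'$ is row stochastic with entries at most $1/s$, where $s=\lfloor\kappa n/(e^4\beta^d)\rfloor$.

The permanent is linear in each row. Among such matrices it is therefore maximized when each row has $s$ entries equal to $1/s$. Bregman's bound and $s!\le es(s/e)^s$ give $\operatorname{per}P'\le e^{-n}(es)^{n/s}$. Since $\mathcal Z\ge e^{-n}$, Hoeffding's lemma yields
$$\mathbb E_\pi e^{t\sum_ih_i(\sigma(i))}=\frac{\operatorname{per}P'}{\mathcal Z}\prod_i\mathbb E_{P_i}e^{th_i}\le\exp\Bigl(\beta^C\log n+t\sum_i\mathbb E_{P_i}h_i+\frac{t^2|J|}2\Bigr).$$
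Apply Markov's inequality for $h$ and for $-h$. ∎

### D.2 Proof of Lemma 3.3

Let $F$ be a partial matching with at most two edges, and let $\pi^F$ be $\pi$ conditioned on $F\subset\sigma$. For rows $i,j$ outside $F$, swapping them shows that
$$\pi^F_i(k)\le e^{2\beta|x_i-x_j|}\pi_j^F(k).\tag{D.1}$$
Every free column is held by some free row. Hence each free edge has conditional probability at least $e^{-4\beta}/n$, and $\pi(F\subset\sigma)\ge e^{-8\beta}/n^2$.

Fix a row $i$ outside $F$. Let $J$ consist of the rows outside $F$ within distance $r=n^{-1/(4d)}$ of $x_i$, so that $|J|\ge\kappa n^{3/4}-2$. Apply Lemma 3.2 with a common function $h$ and $t=n^{-1/4}$. The exceptional event has probability at most $t$ even under $\pi^F$. Hence
$$\bigl|\operatorname{avg}_{j\in J}(\mathbb E_{\pi^F_j}h-\mathbb E_{P_j}h)\bigr|\le3t.$$
By (D.1) and the Lipschitz bound on $\log P_x$, replacing $j$ by $i$ changes each term by at most $C\beta r$. Taking the supremum over $h$ gives
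$$\|\pi_i^F-P_i\|_1\le\epsilon:=n^{-1/(5d)}.\tag{D.2}$$

Now let $F$ have at most one edge, fix a free column $k$, and put $\zeta_i=\mathcal Z_{F\cup\{(i,k)\}}$. For distinct free rows $i,j$,
$$\zeta_j/\zeta_i=\mathbb E_{\pi^{F\cup\{(i,k)\}}}\bigl[P_{i\sigma(j)}/P_{j\sigma(j)}\bigr].$$
If $|x_i-x_j|\le1/\beta$, the integrand is at most $e^2$ and has mean one under $P_j$. Thus (D.2) gives $\zeta_j/\zeta_i\le1+e^2\epsilon$.

By density, any two free rows are joined by a chain of at most $C\beta$ free rows with steps at most $1/\beta$. All the $\zeta_i$ therefore agree up to a factor $e^{C\beta\epsilon}$. Finally, $\mathcal Z_F=\sum_{i\text{ free}}P_{ik}\zeta_i$, and the coefficients sum to a number in $[1-\beta^C/n,1]$. Hence $\zeta_i=e^{\pm\lambda/2}\mathcal Z_F$ for a suitable $\lambda=n^{-c}$. Applying this once and twice proves the two claims. ∎

### D.3 Proof of Lemma 3.5

Write $v_i=(v_{ik})_k$, and let $\|\cdot\|_i$ be the norm of $L^2(P_i)$. By Lemma 3.3, $\|v_i\|_i^2=e^{\pm\lambda}$.

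**Step 1: Nearby rows are nearly proportional.** Call $i,j$ *neighbors* if $|x_i-x_j|\le4/\beta$. Then $P_{jk}=e^{\pm8}P_{ik}$, and Lagrange's identity gives
$$D_{ij}\ge2e^{-8}\|v_i\|_i^2\min_{s\ge0}\|v_j-sv_i\|_i^2.$$
Put $\omega_{ij}=\log(\|v_j\|_i/\|v_i\|_i)$. Rescaling $sv_i$ to have the norm of $v_j$ at most doubles its distance to $v_j$. Thus, for neighbors,
$$|\omega_{ij}|\le C,\qquad\|v_j-e^{\omega_{ij}}v_i\|_i\le C\sqrt{D_{ij}}.\tag{D.3}$$

Let $r=\beta^{-C_0}$, with $C_0$ a sufficiently large absolute constant. Take an $r$-net of $\Omega$ with at most $(3/r)^d$ points. For each net point, independently choose a uniform row within distance $r$. Each choice has density at most $1/(\kappa r^d)$ relative to a uniform row, and $D_{ii}=0$. Taking expectations shows that some resulting set $R$ satisfies
$$\sum_{i,j\in R}D_{ij}+\frac1n\sum_{i\in R}\sum_{j=1}^nD_{ij}\le\delta^2:=\beta^CD.\tag{D.4}$$
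Every point of $\Omega$ is within $2r$ of a row in $R$. The left side of the lemma is at most $2$, so the claim is immediate if $\delta>r$. We may thus assume $\delta\le r$, and also $\lambda\le r$.

**Step 2: A global row potential.** For mutual neighbors $i,j,l\in R$, not necessarily distinct, (D.3) gives two approximations of $v_l$ by multiples of $v_i$. Comparing them yields
$$|\omega_{ij}+\omega_{jl}-\omega_{il}|\le C\delta.\tag{D.5}$$

Let $M=\lceil2\beta\rceil$. For $i,j\in R$, the points $z_t=x_i+\frac tM(x_j-x_i)$ lie in $\Omega$. Define the *chain from $i$ to $j$* by choosing $i_t\in R$ within $2r$ of $z_t$, with $i_0=i$ and $i_M=j$.

Fix $o\in R$, and let $a_i$ be the sum of $\omega$ along the chain from $o$ to $i$. Then $|a_i|\le C\beta$. Suppose that $i,j\in R$ satisfy $|x_i-x_j|\le2/\beta$, and let $(i_t)$ and $(j_t)$ be their chains from $o$. The four rows $i_t,i_{t+1},j_t,j_{t+1}$ are mutual neighbors, so (D.5) gives
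$$|\omega_{i_ti_{t+1}}+\omega_{i_{t+1}j_{t+1}}-\omega_{i_tj_t}-\omega_{j_tj_{t+1}}|\le C\delta.$$
Summing over $t$, we get $|a_j-a_i-\omega_{ij}|\le C\beta\delta$. Put $u_{ik}=e^{-a_i}v_{ik}$ and $Q_{ik}=e^{2a_i}P_{ik}$. For such $i,j$, (D.3) then implies
$$\sum_kQ_{ik}(u_{ik}-u_{jk})^2\le C\beta^2\delta^2,\qquad\sum_kQ_{ik}u_{ik}^2=e^{\pm\lambda}.\tag{D.6}$$

**Step 3: A global column potential.** Take any $i,j\in R$ and the chain from $i$ to $j$. Put $\widetilde Q_t(k)=e^{2a_{i_t}}P_{z_t}(k)=e^{\pm4\beta r}Q_{i_tk}$. By (D.6), whenever $|s-t|\le1$,
$$\sum_k\widetilde Q_s(k)u_{i_tk}^2=e^{\pm\epsilon},\qquad\epsilon=C\beta r.$$
This constant $C$ is absolute, so we can choose $C_0$ to ensure $M^2\epsilon\le1$.

Since the $z_t$ are equally spaced, the second difference $\Delta_t$ of $t\mapsto\log\widetilde Q_t(k)$ does not depend on $k$. By Cauchy–Schwarz,
$$e^{\Delta_t/2}\sum_k\widetilde Q_t(k)u_{i_tk}^2=\sum_k\sqrt{\widetilde Q_{t-1}(k)\widetilde Q_{t+1}(k)}\,u_{i_tk}^2\le e^\epsilon.$$
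Hence $\Delta_t\le4\epsilon$, and $\log\widetilde Q_t(k)+2\epsilon t(M-t)$ is concave in $t$. It follows that $Q_{i_tk}\ge c\min(Q_{ik},Q_{jk})$ along the whole chain. The triangle inequality and (D.6) give
$$\sum_k\min(Q_{ik},Q_{jk})(u_{ik}-u_{jk})^2\le C\beta^4\delta^2.$$

For each $k$, let $g_k=u_{jk}$, where $j\in R$ maximizes $Q_{jk}$. Summing the last display over $j\in R$ gives $\|v_i-e^{a_i}g\|_i^2\le C|R|\beta^4\delta^2$ for $i\in R$. For $j\notin R$, choose $i\in R$ within $2r$ and set $a_j=a_i+\omega_{ij}$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ now refer to $L^2(p/n)$, and put $\widetilde v_{ik}=e^{a_i}g_k$. By (D.3) and (D.4),
$$E:=\|v-\widetilde v\|\le\beta^C\sqrt D.$$

**Step 4: The marginal constraints.** Each column of $v$ has unit norm in $L^2(p_{\cdot k})$. We may therefore replace $g_k$ by $(\sum_ip_{ik}e^{2a_i})^{-1/2}$, at most doubling $E$. Now $\ell=\log\widetilde v$ satisfies $|\ell|\le\Lambda:=C\beta$.

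The function $\ell$ is the sum of a row function and a column function. Since $pv^2$ and $p$ have the same marginals, $\langle v^2-1,\ell\rangle=0$. Put $X=\|(\widetilde v+1)\ell\|$. Using $(\widetilde v-1)/(\widetilde v+1)=\tanh(\ell/2)$ and $\tanh s\ge s/(1+s)$ for $s\ge0$, we obtain
$$\frac{X^2}{2+\Lambda}\le\langle\widetilde v^2-1,\ell\rangle=\langle\widetilde v^2-v^2,\ell\rangle\le E(2X+\Lambda E).$$
Thus $X\le C\beta E$. Since $\|\widetilde v-1\|\le X$, we conclude that $\|v-1\|\le\beta^C\sqrt D$. ∎

### D.4 Proof of Lemma 3.6

Let $v_{ik}=\sqrt{\nu_i(k)/p_{ik}}$, $G_{ij}=\sqrt{\nu_{ij}/\pi_{ij}}$, and $\Delta_i=\nu_i-\pi_i$. Let $V_{ij}(k,l)=v_{ik}v_{jl}$. By (A.1),
$$\|G_{ij}-V_{ij}\|^2_{L^2(\pi_{ij})}\le\mathrm{KL}(\nu_{ij}\|\pi_{ij})-\mathrm{KL}(\nu_i\|\pi_i)-\mathrm{KL}(\nu_j\|\pi_j)+\Gamma_{ij},$$
where
$$\Gamma_{ij}=\mathbb E_{\pi_{ij}}V_{ij}^2-1=\sum_{k,l}\Delta_i(k)\Delta_j(l)\Bigl(\frac{\pi_{ij}(k,l)}{p_{ik}p_{jl}}-1\Bigr).$$
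The last factor equals $-1$ for $k=l$. By Lemma 3.3, it is at most $4\lambda$ in absolute value otherwise. Since $\sum_i\Delta_i(k)=0$ for each $k$, Pinsker's inequality gives
$$\operatorname{avg}_{i\ne j}\Gamma_{ij}\le4\lambda\operatorname{avg}_i\|\Delta_i\|_1^2+\frac{\operatorname{avg}_i\|\Delta_i\|_2^2}{n-1}\le n^{-c}h_1.$$

For $b=\{i,j\}$, the marginal form of (A.4) and (A.2) give
$$\|G_{ij}-\Pi_bG_{ij}\|^2_{L^2(\pi_{ij})}\le\mathrm{KL}(\nu\|\nu\Pi_b).$$
Lemma 3.3 and the two-point variance formula give $D_{ij}\le8\|V_{ij}-\Pi_bV_{ij}\|^2_{L^2(\pi_{ij})}$. Since $\mathrm{Id}-\Pi_b$ is a contraction, these bounds combine to
$$D\le16\bigl(\mathcal I(\nu)+h_2-h_1+n^{-c}h_1\bigr).$$

On the other hand, $p_{ik}\ge e^{-4\beta}/n$, so (A.2) and Lemma 3.5 yield $h_1\le(2+4\beta+\log n)\beta^CD$. For large $n$, the term $n^{-c}h_1$ can be absorbed into the left side. ∎

### D.5 Proof of Lemma 3.7

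Let $H=\mathrm{KL}(\nu\|\pi)$. Let $K_t^s$ be the expected relative entropy between the marginals of $\nu^t$ and $\pi$ on $U_t$ together with $s$ further uniformly random rows. Put $h_t^s=K_t^s-K_t^{s-1}$ for $s=1,2,3$. Let $A=\beta^C\log n$ be the factor in Lemma 3.6 for the density parameter $\kappa'$.

For $t<T$, apply Lemma 3.6 to the law $\nu^t$ conditioned on $\sigma_{U_t}$. Apply it again after conditioning on one more random row. In both cases the updated pair is uniform outside $U_t$, so the term $\mathcal I$ averages to $I_t$.

Density of the remaining rows depends only on which rows were chosen. When it fails, the inequality averaged over the revealed columns is violated by at most $2H$. Lemma A.1 therefore gives
$$h_t^1/A\le I_t+h_t^2-h_t^1+2\theta_{n-2t}H,$$
$$h_t^2/A\le I_t+h_t^3-h_t^2+2\theta_{n-2t-1}H.$$

By (A.4) and its marginal form, $K_{t+1}^0\le K_t^2$ and $K_t^3-K_{t+1}^1\le I_t$. Hence
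$$K_{t+1}^0-K_t^0\le h_t^1+h_t^2,\qquad h_t^3\le h_{t+1}^1+I_t.$$
Put $\theta=\sum_{j\ge m}\theta_j$. Summing over $t<T$ and telescoping, we get
$$K_T^0\le A\Bigl(3\sum_{t<T}I_t+h_T^1+2\theta H\Bigr).$$

The chain rule gives $h_T^1\le\mathcal R+\theta H$ and $H\le\sum_{t<T}I_t+K_T^0+\mathcal R+\theta H$. Thus
$$H\le4A\Bigl(\sum_{t<T}I_t+\mathcal R+\theta H\Bigr).$$
The lower bound on $m$ ensures $4A\theta\le1/2$, which proves the lemma. ∎

### D.6 Proof of Lemma 3.8

We first prove that, for some $c_0>0$ and every $f$,
$$\mathrm{Var}_\pi(f)\le n^{11}\mathscr E(f)+e^{-n^{c_0}}\|f\|_{L^4(\pi)}^2.\tag{D.7}$$

**Step 1: Short moves cost little.** Let $N=\lceil n^{1/(8d)}\rceil$. Every ball of radius $1/N$ centered in $\Omega$ contains at least $10N^2$ rows.

For a list $L=(v_1,\dots,v_s)$ of distinct rows, let $\rho^L$ be obtained from $\rho$ by moving the column held by each $v_j$ to $v_{j+1}$, cyclically. Inserting or deleting one entry of $L$ changes $\rho^L$ by one swap. We call $(v_j,v_{j+1})$ a *link*, and call it *short* if the two rows are within distance $6/N$.

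For a fixed set $S$ of at most $3N$ short links with distinct first entries, define
$$\Sigma_S(\rho)=\sum_{(v,v')\in S}\log\frac{P_{v'\rho(v)}}{P_{v\rho(v)}}.$$
Each summand is at most $12\beta/N$ in absolute value. By (3.1), its mean under $P_v$ is at least $-18\beta^2/N^2$, so the means sum to at least $-1/2$. Rescale the summands, pad with zero functions to $3N$ rows, and apply Lemma 3.2 with $t=1/(72\beta)$. This gives
$$\pi(\Sigma_S<-1)\le2\exp\bigl(\beta^C\log n-cN/\beta^2\bigr)\le e^{-n^c}.\tag{D.8}$$
This step does not use convexity.

**Step 2: Paths.** Given $(\sigma,\tau)$, process the nontrivial cycles of $\sigma^{-1}\tau$ in order of their smallest rows. Write the current cycle as $u_0,\dots,u_\ell$, where $u_0$ is its smallest row and $\sigma(u_{t+1})=\tau(u_t)$. Indices of $u$ are read cyclically. Put $k^*=\sigma(u_0)=\tau(u_\ell)$.

Let $\rho_0$ agree with $\tau$ on earlier cycles and with $\sigma$ elsewhere. For $t<\ell$, obtain $\rho_{t+1}$ from $\rho_t$ by swapping rows $u_t$ and $u_{t+1}$. Then $\rho_\ell$ agrees with $\tau$ on the current cycle. The edge $(u_t,k^*)$ of $\rho_t$ may have exponentially small weight, so we route around it.

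Choose a list $V_t$ of $N$ distinct rows, avoiding $u_{t-1},u_t,u_{t+1}$, whose $s$-th entry is within $1/N$ of $x_{u_0}+\frac sN(x_{u_t}-x_{u_0})$. Make this choice a fixed function of $(u_0,u_{t-1},u_t,u_{t+1})$. Put $\widehat\rho_t=\rho_t^{(u_t,V_t)}$. Our path visits
$$\rho_0,\ \widehat\rho_0,\ \widehat\rho_1,\ \dots,\ \widehat\rho_\ell,\ \rho_\ell,$$
and joins consecutive states by the following legs.

*Opening and closing legs* ($t=0$ and $t=\ell$). Delete the entries of $V_t$ from first to last, which leads from $\widehat\rho_t$ to $\rho_t$. The opening leg runs this backwards. Column $k^*$ stays within $1/N$ of the segment $[x_{u_0},x_{u_t}]$, and all links except the one out of $u_t$ are short.

*Middle legs* ($0\le t<\ell$). For $0\le j\le N$, let $z_j=x_{u_t}+\frac jN(x_{u_{t+1}}-x_{u_t})$. Choose a list $W_j$ of $2N$ rows, lying within $1/N$ of the successive points
$$x_{u_0}+\tfrac sN(z_j-x_{u_0})\quad(1\le s\le N),\qquad z_j+\tfrac sN(x_{u_t}-z_j)\quad(1\le s\le N).$$
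These points lie in $\Omega$ by convexity. Let $W_0$ begin with $V_t$ and $W_N$ with $V_{t+1}$. Choose all other entries, by a fixed rule, to be distinct and to avoid $V_t,V_{t+1},u_t,u_{t+1}$. Starting from the list $(u_t,V_t)$, proceed as follows.

1. Append the second half of $W_0$, one row at a time.
2. For $j=0,\dots,N-1$, turn $W_j$ into $W_{j+1}$. At each position in turn, insert the new row after the old one and then delete the old one.
3. Insert $u_{t+1}$ after $V_{t+1}$, and delete the second half of $W_N$ from first to last.

Applied to $\rho_t$, these lists give a path of swaps ending at $\rho_t^{(u_t,V_{t+1},u_{t+1})}=\widehat\rho_{t+1}$. Column $k^*$ stays within $3/N$ of $x_{u_0}$. Column $k=\tau(u_t)$ stays within $1/N$ of the segment $[x_{u_{t+1}},x_{u_t}]$. All links except those out of $u_t$ and $u_{t+1}$ are short.

Each leg has at most $n$ states. We call $\rho_t$ its *base*. Its lists are determined by its *label*, which consists of its type and $(u_0,u_{t-1},u_t,u_{t+1},u_{t+2})$. There are at most $3n^5$ labels.

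Call $\rho$ *good* if $\Sigma_S(\rho)\ge-1$ for every list of every label, where $S$ is the set of links out of the auxiliary rows from the lists $V$ and $W$. By (D.8), the bad permutations have probability at most $3n^6e^{-n^c}$.

**Step 3: Congestion.** Fix a label and a base $\rho$. Let $\mu$ be the probability that independent $\sigma,\tau\sim\pi$ produce this leg. We claim that
$$\mu\le2ne^{4\beta}\pi(\rho),\qquad\text{and, if }\rho\text{ is good,}\quad\mu\le2e^2\pi(\xi)\text{ for every state }\xi\text{ of the leg}.\tag{D.9}$$

For a middle leg, let $\rho^\circ$ be $\rho$ without columns $k^*$ and $k$. As multisets of edges,
$$\sigma+\tau=\rho^\circ+(u_0,k^*)+(u_t,k)+(u_{t+1},k)+\eta,$$
where $\eta$ matches all rows except $u_0$ to all columns except $k$. The matching $\eta$ determines $(\sigma,\tau)$. Indeed, it determines the cycles and their order. The base identifies $\tau$ on earlier cycles and $\sigma$ on later ones, while $(u_0,k^*)\in\sigma$ fixes the current cycle.

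Sum over $\eta$, and use $\mathcal Z_{\{(u_0,k)\}}\le2\mathcal Z$ from Lemma 3.3. This gives
$$\mu\le2w(\rho^\circ)P_{u_0k^*}P_{u_tk}P_{u_{t+1}k}/\mathcal Z.$$
The first claim follows from (3.1). If $\rho$ is good, the concavity and Lipschitz continuity of $\log P_x$ give
$$w(\xi)\ge e^{-2}w(\rho^\circ)P_{u_0k^*}\min(P_{u_tk},P_{u_{t+1}k}),$$
which proves the second claim.

For an opening or closing leg, $\eta=\sigma+\tau-\rho$ is a permutation, and it again determines $(\sigma,\tau)$. Hence $\mu\le\pi(\rho)$. For a closing leg, $\eta$ contains $(u_0,k^*)$, so also $\mu\le2P_{u_0k^*}\pi(\rho)$. If $\rho$ is good, concavity gives
$$w(\xi)\ge e^{-2}w(\rho)\min(1,P_{u_0k^*}/P_{u_tk^*}).$$
This proves (D.9) for $t=0$ and for $t=\ell$.

By the first part of (D.9), the probability that the path of $(\sigma,\tau)$ has a bad base is at most $e^{-n^c}$, after decreasing $c$. By Cauchy–Schwarz, such pairs contribute at most $2e^{-n^c/2}\|f\|_4^2$ to $\mathrm{Var}_\pi(f)=\frac12\mathbb E(f(\sigma)-f(\tau))^2$.

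The other paths have length at most $2n^2$. A directed swap, a label, and a position in the leg determine the base. Hence these paths use a given swap $\{\xi,\xi'\}$ at most $Cn^6\min(\pi(\xi),\pi(\xi'))$ times in expectation. Cauchy–Schwarz along each path and (A.5) bound their contribution by $Cn^{10}\mathscr E(f)$. This proves (D.7).

**Step 4: Removing the error term.** We may assume $c_0\le1$. Apply Lemma 3.7 with $m\in[n^{c_0/4},n^{c_0/4}+2]$ of the same parity as $n$. Use $I_t\le\mathcal I(\nu)$, (A.6), and $\mathcal R\le m(2\beta+\log m)$. By homogeneity, every $g\ge0$ satisfies
$$\mathrm{Ent}_\pi(g)\le n^2\mathscr E(\sqrt g)+n^{c_0/2}\mathbb E_\pi g.\tag{D.10}$$

Let $\gamma$ be the spectral gap of $\mathscr E$, with eigenfunction $f$ satisfying $\mathbb Ef=0$ and $\mathbb Ef^2=1$. Suppose that $\gamma\le n^{-12}$. The inequality $(a^2-a'^2)^2\le\frac43(a-a')(a^3-a'^3)$ gives $\mathscr E(f^2)\le\frac43\gamma\,\mathbb Ef^4$.

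Apply Jensen's inequality to $\log f^{-2}$ under the law proportional to $f^4\pi$, and then use (D.10). We obtain
$$\log\mathbb Ef^4\le\frac{\mathrm{Ent}(f^4)}{\mathbb Ef^4}\le2+n^{c_0/2}.$$
Now (D.7) gives $1\le n^{-1}+\exp(2+n^{c_0/2}-n^{c_0})$, which is false for large $n$. Hence $\gamma>n^{-12}$.

Finally, for $g=\nu/\pi$, (A.2), (A.3), and (A.6) yield
$$\mathrm{KL}(\nu\|\pi)\le n^2\mathrm{Var}_\pi(\sqrt g)\le n^{14}\mathscr E(\sqrt g)\le n^{14}\mathcal I(\nu).\qquad∎$$

### D.7 Proof of Theorem 3.4

Let $m$ be the smallest integer of the same parity as $n$ with $m\ge(\beta+\log\log n)^{C_1}$. Choose $C_1$ large enough for Lemma 3.7, and for Lemma 3.8 to apply to $m$ rows with density parameter $\kappa'$. For large $n$, we have $m\le n$.

On $\mathcal G_T$, apply Lemma 3.8 conditionally on $\sigma_{U_T}$. This is valid whichever columns remain, because Assumption 3.1 concerns only the rows. We get $\mathcal R\le m^{14}I_T$. Since $m^{14}\le\beta^C\log n$, Lemma 3.7 gives
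$$\mathrm{KL}(\nu\|\pi)\le\beta^C\log^2n\sum_{t\le T}I_t.$$

Convexity of relative entropy gives $\mathrm{KL}(\nu\mathcal K\|\pi)\le\mathrm{KL}(\nu\|\pi)-\sum_{t\le T}I_t$, which proves the contraction. By (A.3), the initial relative entropy is at most $n^2$. Iterating and applying Pinsker's inequality proves the mixing bound, after increasing $C$. ∎

### D.8 Proof of Theorem 3.9

Any two points of the annulus are joined within it by a path of length at most $4$. Thus Lemma 3.3 and (D.8) apply.

By uniqueness of the scaling, $P$ is symmetric. Hence $P_{ik}^2=P_{ii}P_{kk}e^{-\beta|x_i-x_k|^2}\le e^{-\beta|x_i-x_k|^2}$, and
$$\pi\bigl(\max_i|x_i-x_{\sigma(i)}|\ge1/3\bigr)\le\epsilon_0:=2n^2e^{-\beta/18}.$$
We may assume $\epsilon_0\le1/100$, since otherwise the claim follows from $t_{\rm mix}(1/4)\ge1$.

Call $\sigma$ *tame* if $|x_i-x_{\sigma(i)}|<1/2$ for all $i$. Each edge of a tame permutation subtends less than $1/6$ of a turn at the origin. The sum of the signed angles from $x_i$ to $x_{\sigma(i)}$, measured in turns, is an integer $\mathrm{wind}(\sigma)$.

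Consider a round that starts and ends at tame permutations. Each swapped pair changes the sum by an integer of absolute value less than $4/6$. Hence the round preserves the winding number.

Let $\mathcal S$ be the set of tame permutations with positive winding number, and put $s=\pi(\mathcal S)$. Let $s_0$ be the probability of being tame with winding number zero. Inversion preserves $\pi$ and reverses the winding number, so $s\le1/2$ and $s_0+2s\ge1-\epsilon_0$.

Choose a list $L$ of $2N$ distinct rows within $1/N$ of equally spaced points, ordered clockwise, on the circle of radius $3/4$. Here $N$ is as in §D.6, and all links of $L$ are short. If every edge of $\rho$ is shorter than $1/3$, then $\rho^L$ is tame and $\mathrm{wind}(\rho^L)=\mathrm{wind}(\rho)+1$. The map $\rho\mapsto\rho^L$ is injective, so (D.8) gives
$$s\ge e^{-1}\bigl(s_0-\epsilon_0-e^{-n^c}\bigr).$$
Together with $s_0+2s\ge1-\epsilon_0$, this implies $s\ge1/5$.

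Start the sampler from $\pi$ conditioned on $\mathcal S$. Its law is at most $5\pi$ at all times. Its first exit from $\mathcal S$ must be to a permutation that is not tame, so it exits within $t$ rounds with probability at most $5t\epsilon_0$. Since $\pi(\mathcal S)\le1/2$, total variation distance at most $1/4$ requires $t\ge1/(20\epsilon_0)$. ∎
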